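# Reversal of Spatial Tail Dependence in Sublinear Preferential-Attachment Networks under Infill

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the directed preferential-attachment (PA) model of Li and Wang, limiting out-degree proportions are normalized powers of a lognormal random field. We determine how far into the upper tail they retain the positive dependence of that field, when the nodes fill a fixed domain in $\mathbb R^d$ finely enough for the level considered. For Matérn smoothness $0<\nu<2$, we obtain the logarithmic joint tail, with its sharp constant, at any fixed number of separated interior sites. The dependence changes sign. The coefficient of tail dependence equals $2^{-1-2\nu/d}<1/2$ for every distance, range, variance, and sublinear PA exponent. For exponential covariance and a Lipschitz mean, we also find the limiting co-exceedance curve. At quantile level $1-e^{-L}$ its distance scale is $L^{-2}$, against $L^{-1}$ for the weights. The joint tail law extends to finite-horizon out-degrees under an explicit condition on the number of edges. On a planar grid with exponential covariance and PA exponent at most $1/2$, one edge per node suffices.

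**Index Terms**—Preferential attachment, spatial extremes, co-exceedance, Gaussian processes, large deviations.

## I. Introduction

Nearby nodes of a transport or communication network are often busy at the same time, and the most costly episodes are those in which several of them are exceptionally busy. Preferential attachment (PA) accounts for the emergence of hubs [1]. To account also for their co-movement, Li and Wang [2] let the node weights of a directed PA model follow a Gaussian-process lognormal field. They prove that the out-degree proportions converge to normalized powers of the weights and that the F-madogram converges with them. They then read a distance scale from simulated co-exceedance probabilities at the $0.9$ quantile.

Their conclusions are stated for finite levels, and they note that normalization can alter the copula. We ask whether the transmission of positive dependence can be extended to rare events. With a fixed number $N$ of nodes it must eventually fail, because two proportions cannot both exceed $1/2$. One might expect this obstruction to disappear in a large network, at levels where every node still holds a vanishing share of the edges.

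We show that it persists there, and we compute its size. Throughout, the nodes fill a fixed domain, the sites are interior, and the mesh resolves the level considered (Assumption 1). There are four contributions.

1. For Matérn smoothness $0<\nu<2$, we derive matching upper and lower bounds on the logarithm of the joint tail at $k$ separated sites. Given such an event, almost all activity concentrates in $k$ narrow peaks with a deterministic shape.
2. We deduce that simultaneous extremes are polynomially rarer than under independence. In the planar exponential model of [2], two sites both exceed their $u$-quantiles with probability $(1-u)^{2\sqrt2+o(1)}$, however strongly their weights are correlated.
3. For exponential covariance and a Lipschitz mean, we give the limiting co-exceedance curve in closed form.
4. Under an explicit condition on the number of edges, we transfer the joint tail law to the out-degrees of the finite network.

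Section II reviews earlier work, and Section III specifies the model. Section IV states the results, and Section V concludes. All proofs appear in the supplement.

## II. Related Work

### A. Spatial Extremes

Ledford and Tawn [3] introduced the coefficient of tail dependence $\eta_{\rm LT}$, which equals $1/2$ under independence. A Gaussian pair with correlation $\rho$ has $\eta_{\rm LT}=(1+\rho)/2$, so the latent weights of [2] are positively associated in the tail. At distances that shrink with the level, Gaussian fields have Hüsler–Reiss and Brown–Resnick limits [4], [5]. Our co-exceedance curve belongs to the same family, but it arises on a different distance scale. Joint tail exponents are related to limit sets of sample clouds in [6].

### B. Exponential Functionals of Gaussian Fields

The normalized exponential of a Gaussian field is the logistic Gaussian process of density estimation [7]. That a constant-sum constraint induces negative correlation is classical [8].

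Liu [9] studies the upper tail of the normalizing integral. Its lower tail, which is closer to our problem, is treated for finite sums in [10] and for fields in [11]. There the rate is quadratic in the logarithm of the level and is governed by a minimum covariance energy. Our problem involves the field pinned at a site, for which that minimum is zero. Stretched-exponential small deviations are known for log-correlated multiplicative chaos [12]. Bounding a lognormal sum by a weighted geometric mean, as we do, is a standard device in this area.

For Brownian motion on the line, Dufresne's identity [13] gives the law of an exponential integral. Shelton and Tsvelik [14] compute two- and three-point moments of the normalized exponential. Both approaches are specific to Brownian motion. To our knowledge, the joint tails and the co-exceedance curve below have not been obtained before.

## III. Spatial Network Model

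### A. Weights and Attachment

We consider the out channel in one stationary segment, as in the transfer theorem of [2]. Nodes occupy distinct points $x_1,\dots,x_N$ of a compact set $\mathcal D\subset\mathbb R^d$ with nonempty interior. The unit of length is chosen so that $\mathcal D$ has volume one.

Fix $0<\alpha<1$ and put $r=1/(1-\alpha)$. The out-degrees $D_i$ start at zero. Each new edge has source $i$ with probability proportional to $w(x_i)(D_i+1)^\alpha$. Write
$$G=r\log w=r\mu+X,$$
where $\mu$ is continuous and $X$ is a continuous centered stationary Gaussian field. Its covariance is $\int e^{i\omega\cdot h}S(\omega)\,d\omega$, with Matérn spectral density
$$S(\omega)=b\,c_{d,\nu}(\xi^{-2}+|\omega|^2)^{-\nu-d/2},\qquad b=\frac{r^2\gamma}{\xi^{2\nu}},\qquad c_{d,\nu}=\frac{\Gamma(\nu+d/2)}{\Gamma(1/2)^{d}\,\Gamma(\nu)}.$$
The model of [2] is the case $\nu=1/2$, in which $\log w$ has covariance $\gamma e^{-|h|/\xi}$. By [2, Theorem 1], as the number $T$ of edges grows,
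$$\frac{D_i(T)}{T}\longrightarrow P_i=\frac{e^{G(x_i)}}{\sum_l e^{G(x_l)}}\qquad\text{a.s.}$$

A *design* is a measurable map $\tau:\mathcal D\to\{x_1,\dots,x_N\}$ that sends a set of volume $1/N$ to each node. Its mesh is $\delta=\sup_x|\tau x-x|$. A regular grid in a cube has $\delta\asymp N^{-1/d}$. Define
$$\pi(y)=\frac{e^{G(y)}}{\int_{\mathcal D}e^{G(\tau x)}dx},\qquad \bar\pi=\pi\circ\tau .$$
Then $\pi(x_i)=NP_i$ is the limiting ratio of the degree of node $i$ to the mean degree, and $\bar\pi$ is a probability density on $\mathcal D$. We also allow the *continuum design* $\tau x=x$, with $\delta=0$. It gives the density in [2, Remark 1].

### B. Quantifying Joint High Activity

Let $q_y(u)$ be the $u$-quantile of $\pi(y)$ and put $L=-\log(1-u)$. The co-exceedance probability is
$$\chi(u;y,y')=\mathbb P\{\pi(y')>q_{y'}(u)\mid \pi(y)>q_y(u)\}.$$
Its independence baseline is $1-u$. We define $\eta_{\rm LT}$ in the logarithmic sense, through $\chi=(1-u)^{1/\eta_{\rm LT}-1+o(1)}$. Set
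$$\beta=2\nu/d,\qquad V(\delta)=\sup_{|h|\le\delta}\operatorname{Var}\{X(h)-X(0)\}.$$

**Assumption 1 (Infill).** Limits are taken along a sequence on which the level, $t$ or $L$, tends to infinity. The design, the sites, and the horizon may vary along it, and all other parameters are fixed. The sites stay in a fixed compact subset $\mathcal D_0$ of the interior of $\mathcal D$. The mesh satisfies $t^\beta V(\delta)\to0$ in statements at level $t$, and $LV(\delta)\to0$ in statements at level $L$.

For exponential covariance on a grid, the mesh conditions read $t=o(N)$ and $L=o(N^{1/d})$. The first cannot be relaxed to $t=O(N)$, since two values $NP_i$ never both exceed $N/2$.

## IV. Theoretical Properties

The tail constant comes from a variational problem. Let $\mathcal F$ be the class of bounded, even, compactly supported probability densities on $\mathbb R^d$. For $f\in\mathcal F$ with characteristic function $\hat f$, define
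$$H(f)=-\int f\log f,\qquad \mathcal E(f)=\int(1-\hat f)^2S_0,\qquad S_0(\omega)=c_{d,\nu}|\omega|^{-d-2\nu}.$$
For $0<\nu<2$ we have $0<\mathcal E(f)<\infty$, and we set
$$\kappa=\sup_{f\in\mathcal F}\frac{\max\{H(f),0\}^2}{2\,\mathcal E(f)}.\tag{1}$$

Fix $k\ge1$ and $a_1,\dots,a_k>0$. We study the event
$$\mathcal A_t=\{\pi(y_j)>a_jt\text{ for }j=1,\dots,k\}.$$
With $A=\sum_j a_j^{\beta/(1+\beta)}$, put
$$\Lambda=A^{1+\beta}t^\beta,\qquad \theta_j=\frac{a_j^{\beta/(1+\beta)}}{A},\qquad \epsilon_j=\Big(\frac{\theta_j}{a_jt}\Big)^{1/d},$$
$$F_f(x)=\sum_{j=1}^k\theta_j\epsilon_j^{-d}f\Big(\frac{x-y_j}{\epsilon_j}\Big).$$

**Theorem 1.** *Let $0<\nu<2$. Suppose that Assumption 1 holds and that $t^{1/d}|y_i-y_j|\to\infty$ for $i\ne j$.*

*(i) The constant $\kappa$ is positive and finite, and*
$$\log\mathbb P(\mathcal A_t)\sim-\frac{\kappa}{b}\Big(\sum_{j=1}^k a_j^{\beta/(1+\beta)}\Big)^{1+\beta}t^\beta.\tag{2}$$

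*(ii) There is a radial probability density $f_*$, depending only on $d$ and $\nu$, such that $\int_{\mathcal D}|\bar\pi-F_{f_*}|\to0$ in probability conditionally on $\mathcal A_t$.*

Part (ii) explains the exponent. A site becomes extreme through a narrow peak that carries almost all activity. Two separated sites must share this activity. To reach the same height with half the mass, each peak must be narrower by the factor $2^{1/d}$, which multiplies its cost by $2^\beta$. Two peaks therefore cost $2^{1+\beta}$ times as much as one.

**Remark 1.** For $d=1$ and $\nu=1/2$, one has $\mathcal E(f)=\int_0^\infty\mathbb P(|Z|>z)^2dz$ with $Z\sim f$. Gibbs' inequality against the density $(1+2|z|)^{-2}$, followed by Cauchy–Schwarz, gives
$$H(f)\le\int_0^\infty\frac{4\,\mathbb P(|Z|>z)}{1+2z}\,dz\le\sqrt{8\mathcal E(f)}.$$
Truncations of that density approach equality, so $\kappa=4$.

On the quantile scale, both $\kappa$ and $b$ cancel.

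**Corollary 1.** *Let $0<\nu<2$ and suppose that Assumption 1 holds.*

*(i) If $L^{1/(2\nu)}|y_i-y_j|\to\infty$ for $i\neq j$, then for fixed $z_1,\dots,z_k>0$,*
$$\log\mathbb P\{\pi(y_j)>q_{y_j}(1-e^{-z_jL})\text{ for all }j\}\sim-L\Big(\sum_j z_j^{1/(1+\beta)}\Big)^{1+\beta}.\tag{3}$$
*In particular, every such pair of sites has $\eta_{\rm LT}=2^{-1-2\nu/d}$.*

*(ii) There are constants $0<c_1<c_2$ such that, eventually along the sequence, all $y,y'\in\mathcal D_0$ satisfy*
$$\chi(u;y,y')>1-u\quad\text{if }|y-y'|\le c_1L^{-1/(2\nu)},$$
$$\chi(u;y,y')<1-u\quad\text{if }|y-y'|\ge c_2L^{-1/(2\nu)}.$$

For $d=2$ and $\nu=1/2$, the level curves of the bivariate exponent in (3) are the astroids $z_1^{2/3}+z_2^{2/3}=\text{const}$. They do not depend on the distance, $\xi$, $\gamma$, or $\alpha$.

Corollary 1 locates the distance at which $\chi$ falls below its baseline. The next result shows that most of the decline occurs much earlier. Let $\bar\Phi$ be the standard normal survival function.

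**Theorem 2.** *Let $\nu=1/2$, let $\mu$ be Lipschitz, and suppose that Assumption 1 holds. Then*
$$\sup_{y,y'\in\mathcal D_0}\left|\chi(u;y,y')-2\bar\Phi\left(\frac{L}{d(1-\alpha)}\sqrt{\frac{\gamma|y-y'|}{2\xi}}\right)\right|\longrightarrow0.$$

In the plane, the limiting curve equals $1/2$ at a distance of about $3.64\,(1-\alpha)^2\xi/(\gamma L^2)$. This distance depends on $\alpha$ and $\gamma$, to which the latent rank benchmark of [2, Proposition 1] is invariant. Table I compares the two fields.

**Table I.** Planar exponential model, with sites at distance $h$.

| | Latent weights | Normalized field $\pi$ |
|---|---|---|
| Negative log tail at $t$ | of order $(\log t)^2$ | $\sim(\kappa/b)\sqrt t$ |
| $\eta_{\rm LT}$ at fixed $h>0$ | $(1+e^{-h/\xi})/2$ | $2^{-3/2}$ |
| Distances with $\chi>1-u$ | all | up to order $1/L$ |
| Short-range curve | $2\bar\Phi(\sqrt{Lh/\xi})$ | $2\bar\Phi(L\sqrt{bh/8})$ |

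Almost-sure convergence of the proportions does not control rare events at a finite horizon. The following theorem provides that control.

**Theorem 3.** *In the setting of Theorem 1, let the sites be nodes, $y_j=x_{i_j}$. Suppose that*
$$\liminf T/N>0,\qquad t^\beta=o\big(\min\{tT/N,\;T^{1-\alpha}\}\big).\tag{4}$$
*Then (2) holds with $ND_{i_j}(T)/T$ in place of $\pi(y_j)$. If these hypotheses hold with $t=L^{1/\beta}$, then (3) holds for the degrees and their own quantiles.*

**Remark 2.** Take a planar grid, exponential covariance, $\alpha\le1/2$, and $T\ge N$. Then (4) holds on the whole range $1\ll t\ll N$. The reversal therefore occurs in networks of bounded mean degree.

Smoother weights do not restore positive tail dependence. For $\nu>2$, the reversal is arbitrarily strong at nearby sites.

**Proposition 1.** *Let $\nu>2$ and take the continuum design. For every $M>0$ there is $h_0>0$ such that any two fixed interior sites with $0<|y-y'|<h_0$ satisfy $\chi(u;y,y')\le(1-u)^M$ for all $u$ close enough to $1$.*

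## V. Concluding Remarks

Under infill, the finite-level transmission of positive dependence in [2] cannot be strengthened to the upper tail. For exponential covariance, positive association survives only up to distances of order $1/L$. With a Lipschitz mean, the co-exceedance probability already vanishes beyond order $1/L^2$. A co-exceedance distance estimated at one quantile should therefore not be carried to much higher quantiles through the Gaussian copula.

These results are asymptotic and concern a fixed, densely occupied domain. They do not contradict the airline calculation of [2], which uses $71$ airports at $u=0.9$. We have not treated the in channel, boundary sites, or the borderline smoothness $\nu=2$, and we have no closed form for $\kappa$ when $d\ge2$.

## References

[1] A.-L. Barabási and R. Albert, "Emergence of scaling in random networks," *Science*, vol. 286, 1999.

[2] Z. Li and T. Wang, "Spatial dependence in directed preferential-attachment networks," arXiv:2607.17597, 2026.

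[3] A. W. Ledford and J. A. Tawn, "Statistics for near independence in multivariate extreme values," *Biometrika*, vol. 83, 1996.

[4] J. Hüsler and R.-D. Reiss, "Maxima of normal random vectors: Between independence and complete dependence," *Statist. Probab. Lett.*, vol. 7, 1989.

[5] Z. Kabluchko, M. Schlather, and L. de Haan, "Stationary max-stable fields associated to negative definite functions," *Ann. Probab.*, vol. 37, 2009.

[6] N. Nolde and J. L. Wadsworth, "Linking representations for multivariate extremes via a limit set," *Adv. Appl. Probab.*, vol. 54, 2022.

[7] T. Leonard, "Density estimation, stochastic processes and prior information," *J. Roy. Statist. Soc. B*, vol. 40, 1978.

[8] F. Chayes, "On correlation between variables of constant sum," *J. Geophys. Res.*, vol. 65, 1960.

[9] J. Liu, "Tail approximations of integrals of Gaussian random fields," *Ann. Probab.*, vol. 40, 2012.

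[10] A. Gulisashvili and P. Tankov, "Tail behavior of sums and differences of log-normal random variables," *Bernoulli*, vol. 22, 2016.

[11] "Tails of Gaussian exponential functionals: Kernel matching in the quadratic regime," arXiv:2612.19802, 2026.

[12] N. Barashkov, J. Oikarinen, and M. D. Wong, "Small deviations of Gaussian multiplicative chaos and the free energy of the two-dimensional massless Sinh–Gordon model," arXiv:2408.16574, 2024.

[13] D. Dufresne, "The distribution of a perpetuity, with applications to risk theory and pension funding," *Scand. Actuar. J.*, 1990.

[14] D. G. Shelton and A. M. Tsvelik, "An effective theory for midgap states in doped spin ladder and spin Peierls systems: Liouville quantum mechanics," arXiv:cond-mat/9704115, 1997.

[15] V. I. Bogachev, *Gaussian Measures*. Amer. Math. Soc., 1998.

[16] A. W. van der Vaart and J. H. van Zanten, "Reproducing kernel Hilbert spaces of Gaussian priors," *IMS Collections*, vol. 3, 2008.

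[17] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[18] B. Davis, "Reinforced random walk," *Probab. Theory Related Fields*, vol. 84, 1990.

---

# Supplementary Material

## S1. Deferred Proofs

### A. Preliminaries

We use three standard facts about Gaussian measures.

**(G1) Shifted small balls** [15], [16]. For a real Schwartz function $\psi(x)=\int e^{i\omega\cdot x}\tilde\psi(\omega)d\omega$, put $\|\psi\|_X^2=\int|\tilde\psi|^2/S$. This norm is equivalent to the Sobolev norm of order $\nu+d/2$. For every $\eta>0$,
$$\mathbb P\{\sup_{\mathcal D}|X-\psi|\le\eta\}\ge p_\eta e^{-\|\psi\|_X^2/2},\qquad p_\eta=\mathbb P\{\sup_{\mathcal D}|X|\le\eta\}>0.$$

**(G2) Cameron–Martin formula** [15]. Let $\Delta$ be a finite linear combination of values of $X$. Under the density $e^\Delta/\mathbb Ee^\Delta$, the field $X$ has the original law of $X+\operatorname{Cov}\{\Delta,X(\cdot)\}$.

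**(G3) Log-concavity** [17]. The law of $X$ on $C(\mathcal D)$ is log-concave. Since $\log\pi(y)$ is a concave functional of $X$, the function
$$Q_y(s)=-\log\mathbb P\{\log\pi(y)>s\}$$
is convex.

The spectral representation gives $V(\delta)\ge c\delta^{2\nu}$ for $\delta\le\operatorname{diam}\mathcal D$. Hence Assumption 1 implies $\delta=o(t^{-1/d})$.

Let $F$ be a bounded probability density on $\mathcal D$ and let $(\theta_j)$ be a probability vector. Expanding the Kullback–Leibler divergence gives
$$U:=\sum_j\theta_jG(y_j)-\int F(x)G(\tau x)dx=\sum_j\theta_j\log\pi(y_j)+H(F)+\mathrm{KL}(F\|\bar\pi).\tag{S1}$$
The variable $U$ is Gaussian.

The next lemma turns the supremum (1) into a peak with the same cost.

**Lemma S1.** *Let $0<\nu<2$. Then $0<\kappa<\infty$, and the supremum (1) may be restricted to densities with $H(f)=d/\nu$. For every $\eta>0$ and every sufficiently large $R$, there is an even nonnegative $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ such that the Schwartz function $g(z)=\int\cos(\omega\cdot z)\varphi S_0\,d\omega$ satisfies*
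$$\int\varphi^2S_0\le2\kappa,\qquad g\le g(0),\qquad\int_{|z|\le R}e^{g(z)-g(0)}dz\le1+\eta.$$

*Proof.* Dilating $f$ by $s$ adds $d\log s$ to $H(f)$ and multiplies $\mathcal E(f)$ by $s^{2\nu}$. The best dilation has entropy $d/\nu$, and in particular $\kappa>0$.

For finiteness, dilate so that $\mathcal E(f)=1$. Let $Z\sim f$, and let $\phi_s$ be the $\mathcal N(0,s^{-2}I)$ density. By Cauchy–Schwarz,
$$\mathbb E\big[1-e^{-|Z|^2/(2s^2)}\big]=\int(1-\hat f)\phi_s\le\Big(\int\phi_s^2/S_0\Big)^{1/2}=Cs^{-\nu}.$$
Thus $\mathbb P(|Z|>s)\le C's^{-\nu}$. Gibbs' inequality gives $H(f)\le C+(d+1)\mathbb E\log(1+|Z|)\le C''$, uniformly in $f$. Maximizing over dilations shows that $\kappa<\infty$.

Now work in the Hilbert space of real even functions in $L^2(S_0\,d\omega)$. Because $0<\nu<2$, the function $e_z(\omega)=1-\cos(\omega\cdot z)$ belongs to this space and depends continuously on $z$. The functional
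$$I(\varphi)=\int_{|z|\le R}e^{-\langle e_z,\varphi\rangle}dz$$
is convex and continuously differentiable. It tends to zero along multiples of any nonzero nonnegative function, and $I(0)>1$ for large $R$. Hence $\{I\le1\}$ has an element $\varphi_0$ of least norm, and $I(\varphi_0)=1$.

Put $f(z)=e^{-\langle e_z,\varphi_0\rangle}\mathbf 1\{|z|\le R\}$. Then $f\in\mathcal F$ and $\nabla I(\varphi_0)=-(1-\hat f)\ne0$. The Lagrange condition gives $\varphi_0=\lambda(1-\hat f)$ with $\lambda>0$, so $\varphi_0$ is smooth and nonnegative. Moreover,
$$H(f)=\langle1-\hat f,\varphi_0\rangle=\lambda\mathcal E(f),\qquad\|\varphi_0\|^2=\frac{H(f)^2}{\mathcal E(f)}\le2\kappa.$$
Multiply $\varphi_0$ by a smooth even cutoff with values in $[0,1]$ and compact support away from $0$. This does not increase the norm. By continuity of $I$, the product $\varphi$ can be chosen with $I(\varphi)\le1+\eta$. Finally, $g(0)-g(z)=\langle e_z,\varphi\rangle\ge0$. ∎

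### B. Proof of Theorem 1 (Joint Tails and Peak Shape)

Put $\epsilon=t^{-1/d}$. The ratios $\epsilon_j/\epsilon$ are constants, and
$$\epsilon_j^{-2\nu}=\theta_j\Lambda,\qquad a_j\epsilon_j^d=\theta_j/t.\tag{S2}$$

*Upper bound.* Fix $f\in\mathcal F$ with $H(f)>0$. For large $t$, the $k$ components of $F_f$ have disjoint supports inside $\mathcal D$. Therefore
$$H(F_f)=H(f)-\sum_j\theta_j\log(a_jt).$$
By (S1) with $F=F_f$, the event $\mathcal A_t$ implies $U>H(f)+\mathrm{KL}(F_f\|\bar\pi)$.

Uniform continuity of $\mu$ gives $\mathbb EU\to0$. Replacing $\tau x$ by $x$ changes the standard deviation of $U$ by at most $V(\delta)^{1/2}=o(\Lambda^{-1/2})$. After this replacement the variance is
$$\int\Big|\sum_j\theta_je^{i\omega\cdot y_j}\{1-\hat f(\epsilon_j\omega)\}\Big|^2S(\omega)d\omega.$$
Substitute $\omega/\epsilon$ for $\omega$. Since $\epsilon^{-d-2\nu}S(\omega/\epsilon)\uparrow bS_0(\omega)$, dominated convergence lets us replace $S$ by $bS_0$ with error $o(\epsilon^{2\nu})$. The cross terms are $o(\epsilon^{2\nu})$ by the Riemann–Lebesgue lemma, because $|y_i-y_j|/\epsilon\to\infty$. By (S2),
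$$\operatorname{Var}U\sim b\,\mathcal E(f)\sum_j\theta_j^2\epsilon_j^{2\nu}=b\,\mathcal E(f)/\Lambda.$$
The Gaussian tail bound now gives, for every $\eta\ge0$,
$$\limsup\frac1\Lambda\log\mathbb P\{\mathcal A_t,\ \mathrm{KL}(F_f\|\bar\pi)\ge\eta\}\le-\frac{(H(f)+\eta)^2}{2b\,\mathcal E(f)}.\tag{S3}$$
Taking $\eta=0$ and optimizing over $f$ proves the upper bound in (2).

*Lower bound.* Fix $\eta\in(0,1)$ and a large $R>\max_j\epsilon_j/\epsilon$, and take $\varphi$ and $g$ from Lemma S1. Constants $C$ below do not depend on $R$, $\eta$, or $t$. We apply (G1) to a shift $\psi=\psi_1+\psi_2+\psi_3$.

The first term creates the peaks:
$$\psi_1(x)=\sum_jg\Big(\frac{x-y_j}{\epsilon_j}\Big),\qquad\tilde\psi_1(\omega)=S_0(\omega)\sum_je^{-i\omega\cdot y_j}\epsilon_j^{-2\nu}\varphi(\epsilon_j\omega).$$
On the support of $\tilde\psi_1$, the ratio $S/(bS_0)$ tends to one uniformly. The Riemann–Lebesgue lemma and (S2) give
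$$\|\psi_1\|_X^2\le(2\kappa/b+o(1))\Lambda.$$
Since the sites are separated and $g$ vanishes at infinity, $\psi_1\le g(0)+o(1)$ everywhere.

The second term suppresses the mass away from the peaks. Let $\zeta$ be smooth with $\mathbf 1\{|z|\le1\}\le\zeta(z)\le\mathbf 1\{|z|<2\}$, and define
$$\varrho(x)=\min_j|x-y_j|,\qquad\zeta_s(x)=1-\prod_j\Big\{1-\zeta\Big(\frac{x-y_j}{s}\Big)\Big\}.$$
Then $\zeta_s=1$ where $\varrho\le s$, and $\zeta_s=0$ where $\varrho\ge2s$. Its support has volume at most $Cs^d$, and its derivatives of order $n$ are bounded by $C_ns^{-n}$. Interpolation between $L^2$ and a Sobolev space of integer order gives $\|\zeta_s\|_X\le Cs^{-\nu}$ for $s\le2\operatorname{diam}\mathcal D$.

Put $\ell=\sqrt R\,\epsilon$, let $n_*$ be the least integer with $2^{n_*}\ell\ge\operatorname{diam}\mathcal D$, and set
$$\psi_2=(2d+2)(\log2)\sum_{n=0}^{n_*}\zeta_{2^n\ell}.$$
Summing the geometric series gives $\|\psi_2\|_X\le CR^{-\nu/2}\Lambda^{1/2}$. The function $\psi_2$ equals its maximum where $\varrho\le\ell$. At $x\in\mathcal D$, at least $\log_2\{\varrho(x)/(2\ell)\}$ of its terms vanish, so
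$$e^{\psi_2(x)-\max\psi_2}\le\{2\ell/\varrho(x)\}^{2d+2}.\tag{S4}$$

The third term adjusts the heights:
$$\psi_3(x)=\sum_j\{\log a_j-r\mu(y_j)\}\,\zeta\Big(\frac{x-y_j}{R^2\epsilon}\Big).$$
For large $t$ its terms have disjoint supports, $|\psi_3|\le C$, and $\|\psi_3\|_X\le CR^{-2\nu}\Lambda^{1/2}$.

Let $m=g(0)+\max\psi_2$, and suppose that $\sup_{\mathcal D}|X-\psi|\le\eta$. Recall that $\delta=o(\epsilon)$. For large $t$, three bounds follow.

- If $|y-y_j|=o(\epsilon)$, then $e^{G(y)}\ge a_je^{m-2\eta}$.
- If $|x-y_j|\le R\epsilon_j$, then $e^{G(\tau x)}\le a_je^{m+2\eta}e^{g((x-y_j)/\epsilon_j)-g(0)}$. By Lemma S1 and (S2), these balls contribute at most $e^{m+2\eta}(1+\eta)/t$ to the normalizing integral.
- Elsewhere, $\varrho(x)\ge R\epsilon/C$ and $\varrho(\tau x)\ge\varrho(x)/2$. By (S4), this region contributes at most $Ce^m\ell^{2d+2}(R\epsilon)^{-d-2}=Ce^m/(Rt)$.

Consequently, for every $j$ and every $y$ within $o(\epsilon)$ of $y_j$,
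$$\pi(y)\ge\rho_0a_jt,\qquad\rho_0=\frac{e^{-2\eta}}{e^{2\eta}(1+\eta)+C/R}<1.\tag{S5}$$
By (G1), this event has probability at least
$$p_\eta\exp\Big[-\tfrac12\Lambda\big\{\sqrt{2\kappa/b}+CR^{-\nu/2}+o(1)\big\}^2\Big].$$
Apply this with $t/\rho_0^2$ in place of $t$, and then let $\eta\to0$ and $R\to\infty$. Since $\rho_0\to1$, part (i) follows.

*Peak shape.* Let $(f_n)$ be a maximizing sequence for (1) with $H(f_n)=d/\nu$. Given $\eta>0$, we have $(d/\nu+\eta)^2/\{2\mathcal E(f_n)\}>\kappa$ for all large $n$. For each such $n$, part (i), (S3), and Pinsker's inequality give
$$\mathbb P\{\|\bar\pi-F_{f_n}\|_1\le\sqrt{2\eta}\mid\mathcal A_t\}\to1.\tag{S6}$$
Also $\|F_f-F_{f'}\|_1\le\|f-f'\|_1$, with equality when $k=1$. Applying (S6) with $k=1$ to two large indices yields $\|f_n-f_{n'}\|_1\le2\sqrt{2\eta}$. Thus $f_n$ converges in $L^1$ to a density $f_*$.

Interleaving two such maximizing sequences shows that they have the same limit. Rotations preserve (1), so $f_*$ is radial. Part (ii) now follows from (S6). ∎

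### C. Proof of Corollary 1 (Reversal of Tail Dependence)

Theorem 1 with $k=1$ gives
$$q_y(1-e^{-zL})\sim(bzL/\kappa)^{1/\beta}\tag{S7}$$
along any sequence of sites in $\mathcal D_0$. It also shows that the convex function $Q_y$ is eventually finite near $\log q_y(u)$, and hence continuous there. Therefore $\mathbb P\{\pi(y)>q_y(u)\}=1-u$, and $\chi$ is symmetric in its two sites.

Apply (2) with $t=L^{1/\beta}$ and $a_j=(1\pm\eta)(bz_j/\kappa)^{1/\beta}$. Letting $\eta\to0$ proves (3). In particular,
$$L^{-1}\log\chi\to1-2^{1+\beta}<-1\qquad\text{if }L^{1/(2\nu)}|y-y'|\to\infty.$$
If instead $L^{1/(2\nu)}|y-y'|\to0$, then (S5) with $k=1$ applies at both sites. Together with (S7), it shows that the joint exceedance probability is at least $e^{-(1+o(1))L}$. Thus $L^{-1}\log\chi\to0$.

If no suitable $c_1$ or $c_2$ existed, a subsequence of pairs would contradict one of these two limits. ∎

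### D. Proof of Theorem 2 (Co-exceedance Curve)

It suffices to show that every sequence of pairs $y\neq y'$ has a subsequence along which the difference tends to zero. Write $y'-y=he$ with $|e|=1$. If $hL\to\infty$, both terms tend to zero, by Corollary 1. We may therefore assume that $hL$ is bounded.

Label the sites so that $t:=q_y(u)\le q_{y'}(u)$. Put $\epsilon=t^{-1/d}\asymp1/L$ and $\lambda=L/d$. Define
$$Y=\lambda\log\frac{\pi(y)}t,\qquad\Delta=\lambda\{X(y')-X(y)\},\qquad v=\operatorname{Var}\Delta\sim2b\lambda^2h.$$
The argument of $\bar\Phi$ in the theorem is asymptotic to $\sqrt v/2$. Because $\mu$ is Lipschitz,
$$\lambda\log\{\pi(y')/t\}=Y+\Delta+O(v/\lambda).\tag{S8}$$
Pass to a subsequence on which $e\to e_0$, $h/\epsilon\to\varsigma<\infty$, and $v\to v_0\in[0,\infty]$.

*The overshoot.* By Theorem 1, $Q_y(\log t+c)/L\to e^{c/d}$ for every real $c$. These functions of $c$ are convex by (G3), so their one-sided derivatives converge locally uniformly. Hence
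$$\frac{\mathbb P(Y>c)}{\mathbb P(Y>0)}\to e^{-c},\qquad c\in\mathbb R.\tag{S9}$$

*The response of the denominator.* We have $\operatorname{Cov}\{\Delta,X(x)\}=vJ(x)/(2\lambda)$, where
$$J(x)=\frac{e^{-|x-y'|/\xi}-e^{-|x-y|/\xi}}{1-e^{-h/\xi}}.$$
Here $J(y)=-1$, and $|J|\le1$ because $1-e^{-|x|/\xi}$ is subadditive. For $z\ne0$,
$$J(\tau(y+\epsilon z))\to J_0(z)=\begin{cases}(|z|-|z-\varsigma e_0|)/\varsigma,&\varsigma>0,\\ e_0\cdot z/|z|,&\varsigma=0.\end{cases}$$
Apply Theorem 1(ii) at the level $te^{c/\lambda}\sim t$. For each fixed $c$, conditionally on $Y>c$,
$$\int J(\tau x)\bar\pi(x)dx\to j_*:=\int J_0f_*\quad\text{in probability}.\tag{S10}$$
The density $f_*$ is radial. Hence $j_*=0$ when $\varsigma=0$. In every case $j_*>-1$, because $J_0>-1$ on the half-space $\{e_0\cdot z>0\}$.

*The increment.* Fix $\vartheta_0\in\mathbb R$ and put $\vartheta=\vartheta_0/(1+v)$. Shifting $X$ by $\vartheta vJ/(2\lambda)$ changes $Y$ by
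$$-\frac{\vartheta v}2-\lambda\log\int e^{\vartheta vJ(\tau x)/(2\lambda)}\bar\pi(x)dx=-\frac{\vartheta v}{2}\Big\{1+\int J(\tau x)\bar\pi(x)dx\Big\}+O(1/\lambda).$$
This change is at most $|\vartheta_0|$ in absolute value. For $c\ge0$, the shifted variable can therefore exceed $c$ only on $\{Y>-|\vartheta_0|\}$. That event has probability $O(\mathbb P(Y>0))$ by (S9), and (S10) applies on it. Combining (G2), (S9), and (S10), we obtain for $c\ge0$
$$\mathbb E\big[e^{\vartheta\Delta}\mathbf 1\{Y>c\}\mid Y>0\big]=\exp\Big\{\frac{\vartheta^2v}2-\frac{\vartheta v(1+j_*)}2-c\Big\}+o(1).\tag{S11}$$

Suppose that $v_0=\infty$. By (S11) with $c=0$, conditionally on $Y>0$ we have $\Delta/v\to-(1+j_*)/2<0$ in probability. The variable $Y$ is conditionally tight by (S9). Hence (S8) gives
$$\chi\le\mathbb P\{\pi(y')>t\mid\pi(y)>t\}\to0.$$

Suppose that $v_0<\infty$. Then $h=O(L^{-2})$, so $\varsigma=0$ and $j_*=0$. By (S11), the conditional law of $(Y,\Delta)$ converges to that of independent variables $Y_0\sim\operatorname{Exp}(1)$ and $\Delta_0\sim\mathcal N(-v_0/2,v_0)$. By (S8),
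$$\mathbb P\{\pi(y')>t\mid\pi(y)>t\}\to\mathbb E\min\{1,e^{\Delta_0}\}=2\bar\Phi(\sqrt{v_0}/2)>0.$$
This derivation used only $t\sim(bL/\kappa)^d$, so it also holds at the same $t$ with the two sites exchanged. Dividing the two limits gives $\mathbb P\{\pi(y')>t\}\sim1-u$. Replacing $t$ by $q_{y'}(u)$ at $y'$ thus removes an event of probability $o(1-u)$, and $\chi$ has the same limit. ∎

### E. Proof of Theorem 3 (Finite-Horizon Degrees)

Condition on the weights and put $n_i=TP_i$, so that $w(x_i)\propto n_i^{1-\alpha}$. We use Rubin's embedding [18]. Let $B_i$ be independent birth processes that start at $0$ and jump at rate $rn_i^{1-\alpha}(B_i+1)^\alpha$. If $\sigma$ is the time of the $T$th birth, then $(B_i(\sigma))_i$ has the law of $(D_i(T))_i$. Write $K_j=a_jtT/N$, which tends to infinity.

*The stopping time.* Let $\Psi(m)=\sum_{l=1}^ml^{-\alpha}\le rm^{1-\alpha}$. For $z\ge0$, concavity gives
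$$(m+1)^\alpha\big(1-e^{-z(m+1)^{-\alpha}}\big)\ge1-e^{-z}.$$
Applying the generator to $e^{-z\Psi}$ therefore yields
$$\mathbb Ee^{-z\Psi(B_i(s))}\le\exp\{-srn_i^{1-\alpha}(1-e^{-z})\}.$$
By the weighted AM–GM inequality, $n_i^\alpha\Psi(B_i)\le(r-1)n_i+B_i$. Thus $\sigma>s$ implies $\sum_in_i^\alpha\Psi(B_i(s))\le rT$.

For $s>1$, take $z=z_0n_i^\alpha$ with $z_0=(1-1/s)T^{-\alpha}$. Since $n_i\le T$, we have $1-e^{-z}\ge z(s+1)/(2s)$. Chernoff's bound gives, uniformly in the weights,
$$\mathbb P(\sigma>s\mid w)\le\exp\Big\{-\frac{r(s-1)^2}{2s}T^{1-\alpha}\Big\}.\tag{S12}$$

*A single node.* The process $B_i$ reaches $m$ at time $W_m/(rn_i^{1-\alpha})$. Here $W_m=\sum_{l\le m}E_ll^{-\alpha}$, with independent standard exponentials $E_l$. Chebyshev's inequality gives $W_m/(rm^{1-\alpha})\to1$ in probability. For each $\rho\in(0,1)$ there is also $c>0$ such that
$$\mathbb P(W_m\le\rho rm^{1-\alpha})\le e^{-cm}\qquad\text{for large }m.\tag{S13}$$
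To see this, discard the terms with $l\le c'm$, for a small $c'>0$. The remaining mean exceeds $\rho rm^{1-\alpha}$ by a positive multiple of $m^{1-\alpha}$, and the remaining squared coefficients sum to $O(m^{1-2\alpha})$. Chernoff's bound with $\mathbb Ee^{-z(E_l-1)}\le e^{z^2/2}$, $z\ge0$, gives (S13).

*Upper bound.* Fix $\eta\in(0,1)$ and choose $s>1$ with $s(1-\eta)^{1-\alpha}<1$. If $n_{i_j}\le(1-\eta)K_j$, then $D_{i_j}(T)>K_j$ requires either $\sigma>s$ or $B_{i_j}(s)\ge\lceil K_j\rceil$. By (S12) and (S13),
$$\mathbb P\{D_{i_j}(T)>K_j\text{ for all }j\}\le\mathbb P(\mathcal A_{(1-\eta)t})+e^{-cT^{1-\alpha}}+e^{-c\min_jK_j}.$$
The last two terms are negligible under (4).

*Lower bound.* Choose $s<1$ with $s(1+\eta)^{1-\alpha}>1$. On $\mathcal A_{(1+\eta)t}$ we have $n_{i_j}>(1+\eta)K_j$. Hence $B_{i_j}(s)>K_j$ for all $j$, with conditional probability tending to one uniformly in the weights.

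By Jensen's inequality, $m_i(s)=\mathbb E[B_i(s)\mid w]$ satisfies $m_i'\le rn_i^{1-\alpha}(m_i+1)^\alpha$. For a fixed $s'\in(s^r,1)$, it follows that
$$m_i(s)\le(1+sn_i^{1-\alpha})^r-1\le s'n_i+Cn_i^{1-\alpha}.$$
Markov's inequality then gives
$$\mathbb P(\sigma\le s\mid w)\le s'+C(N/T)^\alpha\int_{\mathcal D}\bar\pi^{1-\alpha}.$$
By Theorem 1(ii), conditionally on $\mathcal A_{(1+\eta)t}$, all but a vanishing part of the mass of $\bar\pi$ lies in a set of vanishing volume. Hölder's inequality on that set and on its complement gives $\int\bar\pi^{1-\alpha}\to0$ in probability. Since $N/T$ is bounded,
$$\mathbb P\{D_{i_j}(T)>K_j\text{ for all }j\}\ge(1-s'-o(1))\,\mathbb P(\mathcal A_{(1+\eta)t}).$$
Taking logarithms and letting $\eta\to0$ proves (2) for the degrees. The derivation of (3) from (2) used only monotonicity in the thresholds, so it applies unchanged. ∎

### F. Proof of Proposition 1 (Smooth Fields)

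Apply (G1) with $\eta=1$ and $\psi(x)=\epsilon^{-2}e^{-|x-y|^2}$. Then $\|\psi\|_X^2=C\epsilon^{-4}$, and $\sup_{\mathcal D}|X-\psi|\le1$ implies $\pi(y)\ge c\epsilon^{-d}$. Hence
$$\mathbb P\{\pi(y)>t\}\ge\exp(-C_1t^{4/d})$$
for large $t$, with $C_1$ independent of $y$. For large $L$, both $u$-quantiles are therefore at least $t:=(L/C_1)^{d/4}$. By (G3), each is exceeded with probability exactly $1-u$.

Write $y'-y=he$ with $|e|=1$. Let $f$ be the uniform density on a centered box with entropy $H(f)=1$ and covariance matrix
$$\Sigma=s_1ee^\top+s_2(I-ee^\top).$$
When $d\ge2$, elongating the box along $e$ makes $s_2$ arbitrarily small. When $d=1$, the second term is absent and we set $s_2=0$.

Put $\epsilon=(2t)^{-1/d}$. Let $F$ be the equal mixture of two copies of $f$, each dilated by $\epsilon$, centered at $y+\epsilon^2s_1e/h$ and $y'-\epsilon^2s_1e/h$. For large $t$, the copies are disjoint and lie in $\mathcal D$, and $H(F)=1-\log t$. By (S1) with weights $(1/2,1/2)$, a joint exceedance implies $U>1$. As before, $\mathbb EU\to0$.

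Since $\nu>2$, we have $\int|\omega|^4S<\infty$. Write $\omega_e=\omega\cdot e$. Taylor expansion of the characteristic function of $F$ and dominated convergence give $\epsilon^{-4}\operatorname{Var}U\to\sigma_h^2$, where
$$\sigma_h^2=\frac14\int\Big|\frac{1+e^{ih\omega_e}}2\,\omega^\top\Sigma\omega+is_1\omega_e\frac{e^{ih\omega_e}-1}h\Big|^2S(\omega)d\omega.$$
By isotropy, $\sigma_h^2$ does not depend on the direction $e$. A second application of dominated convergence yields
$$\lim_{h\to0}\sigma_h^2=\frac14\int(\omega^\top\Sigma\omega-s_1\omega_e^2)^2S\le\frac{s_2^2}4\int|\omega|^4S.$$
Choose first $s_2$ and then $h_0$ so that $\sigma_h^2<1/\{4C_1(M+1)\}$ for all $h<h_0$. Since $\epsilon^{-4}\ge L/C_1$, the Gaussian tail bound gives $\mathbb P(U>1)\le e^{-(M+1)L}$ for large $L$. Dividing by $1-u=e^{-L}$ completes the proof. ∎
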